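\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\bs}{\boldsymbol}

\title{Information Consistency for Multivariate Dependent Count Data:
A Short Proof Using a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson regression with a convolved Gaussian process prior is a flexible model
for dependent counts. The main theorem of Sofro, Shi and Cao (2017) states that
its empirical Bayes prediction is information consistent and gives an error
bound. We prove that bound in less than a page, using one affine substitution
in the marginal likelihood and the inequality $e^y\ge 1+y$. The additive
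constant in the bound becomes zero, and neither continuity of the covariance
function nor convergence of the estimator is needed. A separate short argument
gives consistency when the empirical Bayes estimator is replaced by an
arbitrary consistent one. Two examples show how the original statement has to
be read.
\end{abstract}

\section{Introduction}

Counts of related events, such as the cases of two diseases in neighbouring
regions, are usually correlated both in space and with each other.
\citet{Sofro17} model such data by a Poisson regression whose latent effects
form a convolved Gaussian process (CGP), with hyper-parameters chosen by
maximising the marginal likelihood. Their Theorem~1 says that the fitted model
is information consistent: its excess logarithmic loss per observation,
relative to the true model, disappears in large samples. The excess is bounded
by a reproducing kernel Hilbert space (RKHS) norm and a log-determinant. This
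paper concerns the proof of that theorem.

Bounds of this type were obtained by \citet{Kakade05} for generalized linear
models, and by \citet{Kakade06} and \citet{Seeger08} for Gaussian process (GP)
models. They require a log-likelihood with bounded second derivative, which
excludes the Poisson case. \citet{Wang14} extended the method to exponential
families, including that case, and \citet{Sofro17} adapted it to two responses.
Another route, through small ball probabilities, gives rates of a different
form \citep{Vaart11}.

The proof for count data has several stages. It constructs an auxiliary
regression posterior from artificial observations and applies Fenchel--Legendre
duality. It then evaluates a divergence between two Gaussian laws, controls a
Taylor remainder, tunes a noise variance so that traces cancel, and invokes the
representer theorem. Estimation is handled by comparing the estimated
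covariance matrix $\hat{\bs K}$ with its limit $\bs K$ through
$\hat{\bs K}^{-1}\bs K$. That step has a gap: the matrices grow with the sample,
so convergence of the hyper-parameters does not make the product close to the
identity.

In this paper we replace these stages by one substitution in a
finite-dimensional integral. Its Jacobian is the determinant in the bound, its
shift produces the RKHS norm, and the remaining factor is at least one.
Estimation takes one more line, since maximising the marginal likelihood can
only increase it. The ingredients have precedents. The substitution corresponds
to the Gaussian comparison law of \citet{Kakade06} and \citet{Seeger08}, and
$e^y\ge1+y$ plays the part of their convexity inequality. Averaging a Poisson
log-likelihood exactly by the log-normal mean is standard in variational
inference \citep[Proposition~3.1]{Arridge18}. Comparison with a fixed
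hyper-parameter is standard in empirical Bayes theory
\citep{Petrone14,Rousseau17}. Our contribution is the reduction of the proof to
this single calculation, together with Theorem~\ref{t2} and the examples.

Section~2 sets out the model and states the results. Section~3 examines the
conditions in two scenarios, and Section~4 concludes. The theorems are proved
in the Appendix.

\section{The CGP Model for Counts and Its Consistency}

\subsection{Convolved Gaussian Processes}

Let $\gamma_0,\gamma_1,\gamma_2$ be independent Gaussian white noises, and let
$h_a,g_a$ be square integrable smoothing kernels depending on a hyper-parameter
$\bs\theta$. The bivariate CGP \citep{Boyle05} is
\[
\tau_a=h_a\star\gamma_0+g_a\star\gamma_a,\qquad a=1,2,
\]
observed on $\mathcal X\subset\mathbb R^p$. We regard it as a single centred GP
$\tau(t)=\tau_a(\bs x)$, indexed by $t=(a,\bs x)\in\{1,2\}\times\mathcal X$,
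with covariance function $k_\theta$. The proofs apply to any measurable
covariance function on this set.

Write $\mathcal H_\theta$ for the RKHS of $k_\theta$ and $\|\cdot\|_\theta$ for
its norm. By definition, the functions $k_\theta(\cdot,t)$ span a dense
subspace and $f(t)=\langle f,k_\theta(\cdot,t)\rangle_\theta$. In particular,
\begin{equation}\label{sup}
|f(t)|\le k_\theta(t,t)^{1/2}\,\|f\|_\theta .
\end{equation}
A norm without a subscript is Euclidean, and $|\bs A|$ is the determinant of a
matrix $\bs A$.

\subsection{The Model}

There are $n_a$ observations of component $a$. We list all $n=n_1+n_2$ of them
as $(z_i,\bs U_i,t_i)$, padding the covariates $\bs U_i$ with zeros so that one
vector $\bs\beta$ holds the coefficients of both components. For a latent
function $f$, the likelihood is
\begin{equation}\label{model}
p(\bs z\mid\bs\beta,f)=\prod_{i=1}^n\frac{e^{-\mu_i}\mu_i^{z_i}}{z_i!},
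\qquad \mu_i=\exp\{\bs U_i^T\bs\beta+f(t_i)\}.
\end{equation}
The points $\bs x_i$ are independent, with one distribution for each component.
Given all the covariates, denoted by $\bs X$, the counts follow
$p_0(\bs z)=p(\bs z\mid\bs\beta_0,\tau_0)$ for a true function $\tau_0$. Their
means are denoted by $\mu_{i0}$.

\subsection{Estimation}

Let $\bs\psi=(\bs\beta,\bs\theta)$ range over a subset $\Psi$ of a Euclidean
space; this includes the case of known $\bs\beta$. With
$\bs K_\theta=(k_\theta(t_i,t_j))_{i,j\le n}$, the marginal likelihood is
\[
p_\psi(\bs z)=\E_\tau\,p(\bs z\mid\bs\beta,\tau),\qquad
(\tau(t_1),\dots,\tau(t_n))^T\sim\mathcal N(\bs0,\bs K_\theta).
\]
The empirical Bayes estimator $\hat{\bs\psi}$ maximises $p_\psi(\bs z)$ over
$\Psi$, and the prediction is $p_{mgp}(\bs z)=p_{\hat\psi}(\bs z)$.

Fix $\bs\psi_0=(\bs\beta_0,\bs\theta_0)\in\Psi$ and put
$\bs K=\bs K_{\theta_0}$. In \citet{Sofro17}, $\bs\theta_0$ is the limit of
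$\hat{\bs\theta}$. In Theorem~\ref{t1} it can be any fixed value.

\subsection{Consistency}

The excess loss and the expected regret term are
\[
D[p_0,p_{mgp}]=\sum_{\bs z}p_0(\bs z)\log\frac{p_0(\bs z)}{p_{mgp}(\bs z)},
\qquad R_{n_1n_2}(\delta)=\E_{\bs X}\log|\bs I+\delta\bs K|.
\]
Limits are taken as $n_1,n_2\to\infty$. Information consistency requires
$n^{-1}\E_{\bs X}D[p_0,p_{mgp}]$ to be bounded above by a quantity tending to
zero; Remark~\ref{r2} discusses its sign. We use the following conditions.
\begin{itemize}
\item[(A1)] There are constants $\kappa$ and $b$ with
$k_{\theta_0}(t,t)\le\kappa$ and $\bs U_i^T\bs\beta_0\le b$ for all $t$ and $i$.
\item[(A2)] $\tau_0\in\mathcal H_{\theta_0}$, and $R_{n_1n_2}(\delta)=o(n)$ for
some $\delta>0$.
\end{itemize}
These are conditions of \citet{Sofro17}. The bound $b$ is tacit there: it is
used when the Poisson means are absorbed into a constant, and Section~3.1 shows
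that it cannot be dropped. The last part of (A2) holds for every $\delta>0$ once
it holds for one, because $\log(1+c\lambda)\le c\log(1+\lambda)$ for $c\ge1$ and
$\lambda\ge0$.

\begin{theorem}\label{t1}
Assume (A1) and (A2), and let
$\delta=\exp(b+\sqrt\kappa\,\|\tau_0\|_{\theta_0}+\kappa/2)$. For all covariate
values and all counts $\bs z$,
\begin{equation}\label{point}
\log\frac{p_0(\bs z)}{p_{mgp}(\bs z)}\le
\frac12\|\tau_0\|_{\theta_0}^2+\frac12\log|\bs I+\delta\bs K|.
\end{equation}
Hence the empirical Bayes prediction is information consistent, with
\begin{equation}\label{bound}
\frac1n\E_{\bs X}D[p_0,p_{mgp}]\le
\frac{\|\tau_0\|_{\theta_0}^2+R_{n_1n_2}(\delta)}{2n}\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{remark}\label{r1}
Inequalities \eqref{point} and \eqref{bound} are Lemma~1 and the error bound
(35) of \citet{Sofro17}, with an explicit $\delta$ and with their constant $C$
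equal to zero. Exact maximisation is not essential. Any estimator with
$\log p_{\hat\psi}(\bs z)\ge\log p_{\psi_0}(\bs z)-C$ satisfies the two
inequalities with $C$ and $C/n$ added, by the same proof.
\end{remark}

\begin{remark}\label{r2}
\citet{Sofro17} write consistency as convergence to zero and infer it from the
upper bound, treating $D$ as nonnegative. This is correct when $p_{mgp}$ is a
probability distribution. If $\hat{\bs\psi}$ varies with $\bs z$ inside the sum,
however, $p_{mgp}$ need not sum to one, and only the upper bound is true in
general (Section~3.2). A genuine Kullback--Leibler divergence is obtained by
holding the estimate fixed in the sum. This gives $\Delta(\hat{\bs\psi})$, where
$\Delta(\bs\psi)=D[p_0,p_\psi]\ge0$.
\end{remark}

The next result covers this second reading. It also covers consistent
estimators that maximise something else, such as a Laplace approximation. Only
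here do we need continuity and convergence, and the bounds must now hold over
$\Psi$.
\begin{itemize}
\item[(A3)] $k_\theta(s,t)$ is continuous in $\bs\theta$ for all $s,t$.
Throughout $\Psi$ we have $k_\theta(t,t)\le\kappa$ and
$|\bs U_i^T(\bs\beta-\bs\beta_0)|\le\rho(\bs\beta)$, where $\rho$ is bounded and
continuous and $\rho(\bs\beta_0)=0$.
\end{itemize}

\begin{theorem}\label{t2}
Assume (A1)--(A3), and let $\hat{\bs\psi}$ be any estimator with values in
$\Psi$ that converges to $\bs\psi_0$ in probability. Then, with
$\log^+=\max(\log,0)$,
\[
\frac1n\E\log^+\frac{p_0(\bs z)}{p_{\hat\psi}(\bs z)}\to0
\qquad\text{and}\qquad
\frac1n\E\,\Delta(\hat{\bs\psi})\to0 .
\]
\end{theorem}

\section{Examples}

The two scenarios below explain the form of the statements and are not used in
the proofs. In both, $\bs\beta$ is known and $\tau_0=0$. We take $h_1=h_2$ and
$g_1=g_2=0$, so that the components share one latent process.

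\subsection{Scenario 1: A Constant Covariance Function}

Let $\mathcal X$ be a single point and $k_\theta\equiv\theta\ge0$. The total
$Z=\sum_i z_i$ is sufficient. Given $\tau$, it is Poisson with mean
$\Lambda e^\tau$, where $\Lambda=\sum_i\exp(\bs U_i^T\bs\beta_0)$. Thus
$D[p_0,p_\theta]$ is a function $G(\theta,\Lambda)$. For any event $B$, the
log-sum inequality gives
\[
G(\theta,\Lambda)\ge p_0(B)\log\{1/p_\theta(B)\}-\log2 .
\]
Fix $\theta>0$, let $\Lambda\to\infty$, and take
$B=\{|Z/\Lambda-1|\le\Lambda^{-1/4}\}$. Then $p_0(B)\to1$, while
$p_\theta(B)\to0$ because $Z/\Lambda$ has a log-normal limit under $p_\theta$.
Hence $G\to\infty$. Taking $B=\{Z=1\}$ shows that $G\to\infty$ also when
$\Lambda$ is fixed and $\theta\to\infty$. There are three consequences.
\begin{enumerate}
\item \emph{Convergence of the estimator does not by itself give the error
bound.} Take $\bs U_i^T\bs\beta_0=0$ and $\theta_0=0$, so that the bound with
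constant $C$ reads $D\le C$. A non-random sequence $\theta_n$ tending to zero
slowly enough has $G(\theta_n,n)\to\infty$.
\item \emph{The bound $b$ is needed.} If $\theta$ is fixed at $1$, then
$R_{n_1n_2}(\delta)=\log(1+\delta n)$. Yet $G(1,\Lambda)\ge n$ when
$\bs U_i^T\bs\beta_0$ grows fast enough.
\item \emph{Convergence in mean in Theorem~\ref{t2} needs a bound over $\Psi$.}
In the setting of the first item, let $\hat\theta=0$ unless $Z=0$, an event of
probability $e^{-n}$. On that event choose $\hat\theta$ with
$G(\hat\theta,n)\ge ne^n$. Then $\hat\theta\to0$ almost surely, but
$\E\,\Delta(\hat{\bs\psi})\ge n$.
\end{enumerate}

\subsection{Scenario 2: Oscillating Covariance Functions}

Here (A1)--(A3) hold and the empirical Bayes estimator converges almost surely,
but the left side of \eqref{bound} is eventually below a negative constant. Let
the $x_i$ be uniform on $[0,1]$ and $\bs U_i^T\bs\beta_0=0$. For
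$\theta\in\{0,1,1/2,1/3,\dots\}$ put $k_0=0$ and
\[
k_{1/j}(x,x')=v_jc_j(x-x'),\qquad c_j(d)=\cos(jd)\,e^{-d^2/j},
\]
where $v_j\in(0,1]$ will tend to zero. These are CGP covariances: take the
Fourier transform of the smoothing kernel proportional to the square root of the
spectral density. The conditions hold with $\theta_0=0$, and a maximiser exists
by compactness.

Write $q(\bs M)$ for the marginal likelihood of $\bs z$ under the prior
$\mathcal N(\bs0,\bs M)$. It is positive and continuous in $\bs M$. Let $s_i=-1$
if $z_i=0$ and $s_i=1$ otherwise. Almost surely $x_1,\dots,x_n,\pi$ are
rationally independent, so by Kronecker's theorem every tail of the sequence
$(jx_1,\dots,jx_n)$ is dense modulo $2\pi$. Therefore $\bs s\bs s^T$ is a limit
point of the matrices $\bs C_j=(c_j(x_i-x_l))_{i,l}$, and there is a least index
$J_n$ such that
\[
q(v\bs C_{J_n})\ge\tfrac12\,q(v\bs s\bs s^T)
\quad\text{for all }v\in[n^{-1/2},1].
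\]
Choose integers $0=j_0<j_1<\cdots$ with $\Pr(J_n>j_n)\le n^{-3}$, and set
$v_j=n^{-1/2}$ for $j_{n-1}<j\le j_n$.

Since $\E|z_i-1|=2/e>0.7$, we have $\sum_i|z_i-1|\ge0.7n$ outside an event of
exponentially small probability. For $c\in[0.2,0.5]$, the latent vector $c\bs s$
then has log-likelihood ratio against $p_0$ equal to
\[
\sum_i\{c|z_i-1|-(e^{cs_i}-1-cs_i)\}\ge n(0.7c-c^2)\ge n/10 .
\]
For $v\in[n^{-1/2},1]$, the law $\mathcal N(0,v)$ gives $[0.2,0.5]$ mass at
least $0.1e^{-\sqrt n/8}$. It follows that
$p_{mgp}(\bs z)/p_0(\bs z)\ge e^{n/11}$ with probability $1-O(n^{-3})$. This
ratio is always at least one, since $\theta=0$ is allowed. Hence
\[
\limsup n^{-1}\E_{\bs X}D[p_0,p_{mgp}]\le-1/11 .
\]
For each fixed $\theta$, Markov's inequality gives
$\Pr\{p_\theta(\bs z)/p_0(\bs z)\ge e^{n/11}\}\le e^{-n/11}$. So
$\Pr(\hat\theta=\theta)=O(n^{-3})$, which is summable over $(n_1,n_2)$. By the
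Borel--Cantelli lemma, $\hat\theta$ almost surely takes each value only finitely
often, and thus tends to zero.

\section{Conclusions}

The error bound for the CGP Poisson model follows from one change of variables
and the definition of the empirical Bayes estimator. The argument allows
singular covariance matrices, and it applies unchanged to any finite number of
response components. For other consistent estimators, information consistency
remains true but the error bound can fail. Whether the maximiser of the Laplace
approximation attains the same bound is not decided here; Remark~\ref{r1} gives
a sufficient condition.

\section*{Appendix: Proof of information consistency}

\begin{lemma}\label{l1}
Fix the covariates, a parameter $\bs\psi=(\bs\beta,\bs\theta)$ and a function
$f\in\mathcal H_\theta$, and let $\mu_i$ be as in \eqref{model}. If
$k_\theta(t_i,t_i)\le\kappa$ and $\mu_ie^{\kappa/2}\le\delta$ for all $i$, then
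for every $\bs z$
\[
\frac{p_\psi(\bs z)}{p(\bs z\mid\bs\beta,f)}\ge
e^{-\|f\|_\theta^2/2}\,|\bs I+\delta\bs K_\theta|^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\bs\alpha,\bs\phi_1,\dots,\bs\phi_n$ be the coordinate vectors of
$f,k_\theta(\cdot,t_1),\dots,k_\theta(\cdot,t_n)$ in an orthonormal basis of
their span, and let $\bs\Phi$ have rows $\bs\phi_i^T$. Then
$\|\bs\alpha\|=\|f\|_\theta$, $f(t_i)=\bs\phi_i^T\bs\alpha$ and
$\bs K_\theta=\bs\Phi\bs\Phi^T$. So the prior is the law of $\bs\Phi\bs w$, with
$\bs w$ standard normal.

In the integral over $\bs w$ that defines $p_\psi(\bs z)$, substitute
\[
\bs w=\bs\alpha+\bs S\bs v,\qquad
\bs S=(\bs I+\delta\bs\Phi^T\bs\Phi)^{-1/2},
\]
and write $\bs u=\bs\Phi\bs S\bs v$. The definition of $\bs S$ gives
\begin{equation}\label{pyth}
\|\bs v\|^2=\|\bs S\bs v\|^2+\delta\|\bs u\|^2 .
\end{equation}
The Jacobian is $|\bs S|=|\bs I+\delta\bs K_\theta|^{-1/2}$, because
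$\bs\Phi^T\bs\Phi$ and $\bs\Phi\bs\Phi^T$ have the same nonzero eigenvalues. The
latent values are now $f(t_i)+u_i$, so the likelihood is
$p(\bs z\mid\bs\beta,f)$ times $\exp\sum_i\{z_iu_i-\mu_i(e^{u_i}-1)\}$. By
\eqref{pyth}, the standard normal density at $\bs w$ is the one at $\bs v$ times
$\exp(-\frac12\|\bs\alpha\|^2-\bs\alpha^T\bs S\bs v+\frac\delta2\|\bs u\|^2)$.
Thus, with $\bs v$ standard normal,
\[
\frac{p_\psi(\bs z)}{p(\bs z\mid\bs\beta,f)}
=e^{-\|f\|_\theta^2/2}\,|\bs I+\delta\bs K_\theta|^{-1/2}\;\E\,e^Y,
\]
where
\[
Y=\bs z^T\bs u-\bs\alpha^T\bs S\bs v
+\sum_{i=1}^n\Big\{\frac\delta2u_i^2-\mu_i(e^{u_i}-1)\Big\}.
\]
Each $u_i$ is a centred normal variable, with variance
$\sigma_i^2=\|\bs S\bs\phi_i\|^2\le\|\bs\phi_i\|^2\le\kappa$ by \eqref{pyth}.
The linear terms of $Y$ have mean zero, and $e^y-1\le ye^y$, so
\[
\E Y=\sum_{i=1}^n\Big\{\frac\delta2\sigma_i^2-\mu_i(e^{\sigma_i^2/2}-1)\Big\}
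\ge\sum_{i=1}^n\frac{\sigma_i^2}2\,(\delta-\mu_ie^{\kappa/2})\ge0 .
\]
Hence $\E\,e^Y\ge1+\E Y\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
By (A1) and \eqref{sup}, $\mu_{i0}e^{\kappa/2}\le\delta$. By the definition of
the estimator, $p_{mgp}(\bs z)\ge p_{\psi_0}(\bs z)$. Lemma~\ref{l1} with
$\bs\psi=\bs\psi_0$ and $f=\tau_0$ now gives \eqref{point}. Taking expectations
and using (A2) gives \eqref{bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $\bs z'$ be either $\bs z$ itself or an independent copy of it given
$\bs X$, and put $L=\log^+\{p_0(\bs z')/p_{\hat\psi}(\bs z')\}$. In the second
case $0\le\E\,\Delta(\hat{\bs\psi})\le\E L$. So it suffices to show that
$\E L=o(n)$ in both cases.

If $g(\bs\psi,T)$ is bounded, and continuous in $\bs\psi$, then
\begin{equation}\label{plug}
\E\,g(\hat{\bs\psi},T)=\E\,g(\bs\psi_0,T)+o(1),
\end{equation}
uniformly over random vectors $T$ with a given law. Indeed, for every $r>0$ the
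error is at most
\[
\E\sup_{\|\bs\psi-\bs\psi_0\|<r}|g(\bs\psi,T)-g(\bs\psi_0,T)|
+2\sup|g|\,\Pr(\|\hat{\bs\psi}-\bs\psi_0\|\ge r),
\]
and the first term tends to zero with $r$ by dominated convergence.

Fix $\epsilon>0$. By density and \eqref{sup}, there is a finite sum
$f_\theta=\sum_jc_jk_\theta(\cdot,s_j)$, with fixed coefficients $c_j$ and
points $s_j$, such that $\sup|f_{\theta_0}-\tau_0|\le\epsilon$. For all
$\bs\theta$ we have $\|f_\theta\|_\theta\le A:=\sqrt\kappa\sum_j|c_j|$. So
Lemma~\ref{l1} applies to $f_\theta$ at every $\bs\psi\in\Psi$, with the
constant $\delta'=\exp(b+\sup\rho+\sqrt\kappa A+\kappa/2)$.

Changing the $i$th log-mean from its true value by $y$ lowers the
log-likelihood by $-z_i'y+\mu_{i0}(e^y-1)\le(z_i'+\mu_{i0})(e^{|y|}-1)$. Put
$d(\bs\psi,t)=\exp\{\rho(\bs\beta)+|f_\theta(t)-\tau_0(t)|\}-1$. The lemma then
yields
\begin{equation}\label{split}
L\le\frac{A^2}2+\sum_{i=1}^n(z_i'+\mu_{i0})\,d(\hat{\bs\psi},t_i)
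+\frac12\log|\bs I+\delta'\bs K_{\hat\theta}| .
\end{equation}
With $\delta$ as in Theorem~\ref{t1}, we have $\mu_{i0}\le\delta$ and
$\E(z_i'+\mu_{i0})^2\le(2\delta+1)^2$. By the Cauchy--Schwarz inequality and
\eqref{plug} with $g=d^2$, each term of the sum has mean at most
$(2\delta+1)(e^\epsilon-1)+o(1)$, uniformly in $i$.

For the last term of \eqref{split}, fix $m$ and divide the observations of each
component into blocks of size $m$, leaving fewer than $2m$ singletons in all.
Fischer's inequality states that the determinant of a positive definite matrix
is at most the product of the determinants of its diagonal blocks
\citep[Section~7.8]{Horn13}. A singleton contributes at most
$\log(1+\delta'\kappa)$ to the logarithm of this product. By \eqref{plug}, a
full block contributes at most $R_{mm}(\delta')+o(1)$ in mean; here we use that
passing to a principal submatrix of $\bs I+\delta'\bs K$ cannot increase the
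determinant, by eigenvalue interlacing. There are at most $n/m$ full blocks, so
\[
\limsup\frac{\E L}n\le(2\delta+1)(e^\epsilon-1)+\frac{R_{mm}(\delta')}{2m}.
\]
Let $m\to\infty$, using (A2), and then let $\epsilon\to0$.
\end{proof}

\begin{remark}
Suppose that $k_\theta$ is a CGP covariance, continuous in $\bs\theta$, and that
$\bs\beta$ is known or the $\bs U_i$ are bounded. By stationarity,
$k_\theta(t,t)$ takes at most two values for each $\bs\theta$. So, after
enlarging $\kappa$, (A3) holds whenever $\Psi$ is compact, and it always holds
in a neighbourhood of $\bs\psi_0$. For general $\Psi$, apply Theorem~\ref{t2}
with $\hat{\bs\psi}$ replaced by $\bs\psi_0$ outside that neighbourhood. Both
normalised losses then tend to zero in probability, and they do so in mean along
any non-random sequence $\bs\psi_n\to\bs\psi_0$.
\end{remark}

\end{document}
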